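# Bahadur efficient estimation of the error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonparametric regression with independent errors, the variance bound for a linear functional of the error distribution is the same whether the errors are known to be independent of the covariate (type I) or only known to be conditionally centered (type II). We ask whether this remains true for large deviations. We consider bounded Lipschitz functions of the error, continuous regression functions, and errors with all moments.

At a law with independent errors, the type II Bahadur bound is the least concave majorant of the type I bound. For a log-concave error density, the two agree for all functionals if and only if the density is, up to location and scale, a mixture of densities proportional to $\exp(-z^2/2-|z-y|)$ and their two normal limits. For every other log-concave density there is a functional for which efficiency in the type I model excludes consistency in the type II model.

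Pooled regressogram residuals attain the type II bound if the errors are independent of the covariate or have all exponential moments. Averaging the quantile functions of the residuals over the bins attains the type I bound at every log-concave error density. For some functionals, no estimator attains that bound at all error densities.

*Key words and Phrases.* Large deviations, concave majorant, regressogram, quantile averaging, log-concave density, Riccati inequality.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y=r(X)+\varepsilon$ and unknown $r$. We want to estimate $E[h(\varepsilon)]$ for a given function $h$. Müller, Schick and Wefelmeyer (2003), cited below as MSW, compare two sets of assumptions. In a *type I* model the error is centered and independent of the covariate. In a *type II* model one knows only that $E(\varepsilon\mid X)=0$.

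For parametric $r$, MSW find that the two models call for different estimators, and that efficiency under type I can cost consistency under type II. For nonparametric $r$ they find no such conflict. If the errors are independent of $X$ and have density $g$, both models have the efficient influence function
$$
h(\varepsilon)-E[h(\varepsilon)]-E[h(\varepsilon)\ell(\varepsilon)]\,\varepsilon,\qquad \ell=-g'/g, \tag{1.1}
$$
and one residual-based estimator is efficient in both. Judged by asymptotic variance, knowledge of independence is useless.

We ask whether it is also useless when an estimator is judged by the probability of an error of fixed size. Let $B_{\rm I}(\alpha)$ and $B_{\rm II}(\alpha)$ be the suprema of the functional over the laws of type I and II within Kullback–Leibler divergence $\alpha$ of the true law. An estimator that is consistent in the model exceeds any value below the corresponding bound with probability at least $e^{-n\alpha+o(n)}$. It is Bahadur efficient if it does as well as this allows, in both tails. Throughout, $X$ is one-dimensional, $r$ is continuous, and $\varepsilon$ has all moments. Except in one remark and one example, $h$ is bounded and Lipschitz.

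Sections 2 and 3 compare the bounds at a law of type I. Theorem 1 shows that $B_{\rm II}$ is the least concave majorant of $B_{\rm I}$. Theorem 2 shows that they are *equal* for all small $\alpha$ if $h$ is smooth, the errors have an exponential moment, and the influence function does not vanish. No expansion around $\alpha=0$, of any order, can then distinguish the models.

Our main result, Theorem 3, says when the equality extends to all $\alpha$. For log-concave $g$ this happens for all $h$ if and only if $g$ is positive and there are constants $a,b$ with
$$
(\ell(z)-a-bz)^2\le \ell'(z)\quad\text{a.e.} \tag{1.2}
$$
We find all solutions. They include the normal densities, but not the logistic, Laplace, exponential or uniform ones. For the latter, the conflict that MSW observed in parametric regression reappears in nonparametric regression.

Sections 4 and 5 construct estimators. We divide the covariate range into bins and center the responses within each bin. The usual estimator pools the residuals, that is, it averages their *distribution functions* over the bins. By Theorem 4 it is Bahadur efficient in the type II model, at every law of type I and at every law with all exponential moments.

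In the type I model we average the *quantile functions* instead. By Theorem 5 the resulting estimator is Bahadur efficient at every log-concave error density, which it need not know. By Theorem 6 it keeps the influence function (1.1) if $h$ is smooth, $r$ is Hölder with exponent above $1/2$, and the number of bins is suitable. A final proposition shows that some restriction on $g$ is unavoidable.

Residual-based estimators have been studied on the scale $n^{-1/2}$ by Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2004, 2009), and Neumeyer and Van Keilegom (2010), among others. We know of no earlier results on their Bahadur efficiency. The lower bound we use is due to Bahadur (1960) and Bahadur, Gupta and Zabell (1980). Kester and Kallenberg (1986) show that it is attained in convex exponential families and in general not in curved ones. Minimax versions, including results for the regression function, are in Korostelev (1996) and Puhalskii and Spokoiny (1998).

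Several of our tools are borrowed. Large deviations of centered empirical measures are studied by Reygner (2018), and the passage to an envelope through local averaging is familiar from Lebowitz and Penrose (1966). Our upper bounds use the method of types of Hoeffding (1965). Quantile averaging is an old device; see Ratcliff (1979), and Bigot, Gouet, Klein and López (2018) for its risk as a Wasserstein barycenter. Its optimality here rests on the displacement convexity of McCann (1997).

## 2. Bahadur bounds for type I and type II models

Let $\mathcal F$ be the set of laws on $\mathbf R$ with all moments finite. For $F\in\mathcal F$ write $m_F$ for its mean and $F^\circ$ for its centered translate, and set
$$
H(F)=\int h\,dF^\circ=\int h(z-m_F)\,F(dz).
$$
The function $h$ is bounded, with Lipschitz constant $L$.

*Model II* consists of the laws $P$ of $(X,Y)$ for which the covariate distribution $M$ has a density on $[0,1]$, the law of $Y$ is in $\mathcal F$, and $r(x)=E(Y\mid X=x)$ has a version continuous on $[0,1]$. *Model I* is the submodel in which $\varepsilon=Y-r(X)$ is independent of $X$. There $G$ denotes the law of $\varepsilon$. The functional is $\chi(P)=E[h(\varepsilon)]$.

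Write $K(Q,P)=\int\log(dQ/dP)\,dQ$, with $K=\infty$ unless $Q\ll P$. We often use the entropy inequality
$$
\int\phi\,dQ\le K(Q,P)+\log\int e^{\phi}\,dP, \tag{2.1}
$$
which characterizes $K$ when $\phi$ ranges over the bounded functions. Taking for $\phi$ a multiple of an indicator gives
$$
Q(E)\log(1/P(E))\le K(Q,P)+\log 2. \tag{2.2}
$$
If $\int e^{s|z|}G(dz)\le c$ for some $s>0$, linear functions $\phi$ give
$$
|m_F-m_G|\le C\big(K(F,G)^{1/2}+K(F,G)\big), \tag{2.3}
$$
where $C$ depends only on $s$ and $c$.

For $j={\rm I},{\rm II}$, for $P$ in model $j$, and for $\alpha\ge0$, define
$$
B_j(\alpha)=\sup\{\chi(Q): Q\text{ in model }j,\ K(Q,P)\le\alpha\}.
$$
If $\hat\chi$ is consistent in model $j$, then
$$
\liminf_n n^{-1}\log P(\hat\chi>u)\ge-\alpha\quad\text{for }u<B_j(\alpha). \tag{2.4}
$$
This is Bahadur's bound. To see it, choose $Q$ with $\chi(Q)>u$ and $K(Q,P)\le\alpha$, and apply (2.2) to $Q^n$ and $P^n$.

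We call $\hat\chi$ *Bahadur efficient* in model $j$ at $P$ if
$$
\limsup_n n^{-1}\log P(\hat\chi>u)\le-\alpha\quad\text{for all }\alpha>0\text{ and }u>B_j(\alpha), \tag{2.5}
$$
and if the same holds with $-\hat\chi$ and $-h$ in place of $\hat\chi$ and $h$.

**Theorem 1.** *Let $P$ belong to model I. Then*
$$
B_{\rm I}(\alpha)=\sup\{H(F):F\in\mathcal F,\ K(F,G)\le\alpha\}, \tag{2.6}
$$
*and $B_{\rm II}$ is the least concave majorant of $B_{\rm I}$ on $[0,\infty)$.*

**Proof.** The case $\alpha=0$ is trivial. Let $Q$ belong to model II, with covariate distribution $M_Q$ and $K(Q,P)\le\alpha$. Let $F_x$ be the conditional law under $Q$ of $Y-r(x)$ given $X=x$, where $r$ is the regression function of $P$. Then
$$
\chi(Q)=\int H(F_x)\,M_Q(dx),\qquad \int K(F_x,G)\,M_Q(dx)\le\alpha. \tag{2.7}
$$

If $Q$ is of type I, the $F_x$ are translates of each other. Hence $H(F_x)=\chi(Q)$ for almost all $x$, and $K(F_x,G)\le\alpha$ for some such $x$. Conversely, let $Y=r(X)+Z$ with $X\sim M$ and $Z\sim F$ independent. This is a law of type I with functional $H(F)$ and divergence $K(F,G)$. This proves (2.6).

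The least concave majorant $\bar B$ of $B_{\rm I}$ is nondecreasing, so (2.7) and Jensen's inequality give $B_{\rm II}\le\bar B$. For the converse, note that $\bar B(\alpha)$ is the supremum of $tH(F_1)+(1-t)H(F_2)$ over $0<t<1$ and $F_1,F_2\in\mathcal F$ with
$$
tK(F_1,G)+(1-t)K(F_2,G)\le\alpha .
$$
Given such $t,F_1,F_2$, choose an infinitely differentiable $s:[0,1]\to[0,1]$ with $\int s\,dM=t$ and $M(0<s<1)$ as small as we like. Define $Q$ by $M_Q=M$ and $F_x=s(x)F_1+(1-s(x))F_2$. Then $Q$ is in model II, and $K(Q,P)\le\alpha$ by convexity. Moreover, $\chi(Q)$ is within $2\|h\|_\infty M(0<s<1)$ of $tH(F_1)+(1-t)H(F_2)$. □

The laws constructed in this proof keep $M$ and change $r$ by an infinitely differentiable function. Hence at a law of type I the bounds do not change if $M$ is known or if $r$ is assumed smooth. Note also that the right-hand side of (2.6) is invariant under translations of $G$.

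**Corollary.** *Let $P$ belong to model I, and let $B_{\rm I}(\alpha)<B_{\rm II}(\alpha)$ for some $\alpha>0$. Then an estimator that is Bahadur efficient in model I at $P$ is not consistent in model II.*

**Proof.** The concave function $B_{\rm II}$ is continuous on $(0,\infty)$. So there are $u$ and $\alpha'<\alpha$ with $B_{\rm I}(\alpha)<u<B_{\rm II}(\alpha')$. Then (2.5) for $\alpha$ contradicts (2.4) for $\alpha'$. □

For small $\alpha$ the conclusion of MSW holds exactly.

**Assumption A.** The function $h$ has two bounded continuous derivatives, $E[e^{s|\varepsilon|}]<\infty$ for some $s>0$, and the variance $v$ of $h(\varepsilon)-E[h'(\varepsilon)]\varepsilon$ is positive.

If $g$ has finite Fisher information, then $E[h'(\varepsilon)]=E[h(\varepsilon)\ell(\varepsilon)]$, and $v$ is the variance of (1.1).

**Theorem 2.** *Let $P$ belong to model I, and let Assumption A hold. Then there is $\alpha_0>0$ such that $B_{\rm I}=B_{\rm II}$ on $[0,\alpha_0]$. As $\alpha\to0$, both equal $\chi(P)+(2v\alpha)^{1/2}+O(\alpha)$.*

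**Proof.** Let $F_{t,m,d}$ have $G$-density proportional to $\exp\{t(h(z-m)-dz)\}$, and consider the equations
$$
m=\int z\,F_{t,m,d}(dz),\qquad d=\int h'(z-m)\,F_{t,m,d}(dz).
$$
At $t=0$ they are solved by $m=0$ and $d=E[h'(\varepsilon)]$. There the Jacobian with respect to $(m,d)$ is triangular with unit diagonal. The implicit function theorem gives continuously differentiable solutions $m_t,d_t$ for small $t$. Write $F_t$ for the corresponding law and $\phi_t(z)=h(z-m_t)-d_tz$. Then $\alpha_t=K(F_t,G)$ is continuous in $t$, and $\alpha_t=t^2v/2+O(t^3)$.

Take $F\in\mathcal F$ with $K(F,G)<\infty$, and set $\kappa=K(F,F_t)$ and $e=m_F-m_t$. Then
$$
K(F,G)-\alpha_t=\kappa+t\int\phi_t\,d(F-F_t),\qquad H(F)-H(F_t)=\int\phi_t\,d(F-F_t)+R,
$$
where
$$
R=\int\big(h(z-m_t-e)-h(z-m_t)\big)F(dz)+d_te .
$$
We have $|R|\le2L|e|$. By Taylor's formula, the equation for $d_t$, and Pinsker's inequality, we also have
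$$
|R|\le L|e|(2\kappa)^{1/2}+\|h''\|_\infty e^2/2 .
$$
Inequality (2.3) applies to $F_t$ uniformly for small $t$ and gives $|e|\le C(\kappa^{1/2}+\kappa)$. Using the first bound on $R$ for $\kappa>1$ and the second for $\kappa\le1$, we get $|R|\le C'\kappa$. Hence, for small $t>0$ and all such $F$,
$$
H(F)\le H(F_t)+\big(K(F,G)-\alpha_t\big)/t .
$$
Thus $B_{\rm I}$ lies below a line that touches it at $\alpha_t$. By Theorem 1, $B_{\rm II}(\alpha_t)=B_{\rm I}(\alpha_t)=H(F_t)$. The values $\alpha_t$ fill an interval $(0,\alpha_0]$. Finally, the choice $F=G$ has $\kappa=O(t^2)$ and gives $H(F_t)=\chi(P)+tv+O(t^2)$. □

## 3. Error densities for which the bounds coincide

In this section $P$ belongs to model I and the error has a log-concave density $g=e^{-V}$. Such a density is bounded and has an exponential moment. If $g$ is positive everywhere, $\ell$ denotes the right derivative of $V$. It is nondecreasing and takes both signs, and $\ell'$ denotes its almost everywhere derivative.

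**Theorem 3.** *For log-concave $g$ the following are equivalent.*

(a) *$B_{\rm I}=B_{\rm II}$ for every bounded Lipschitz function $h$.*

(b) *The density $g$ is positive on $\mathbf R$, and (1.2) holds for some $a$ and $b$.*

(c) *After an affine change of variable, $g(z)=e^{-z^2/2}w(z)$ with*
$$
w(z)=c_-e^{-z}+c_+e^{z}+\int e^{-|z-y|}\,\nu(dy)
$$
*for some $c_-,c_+\ge0$ and some measure $\nu$ on $\mathbf R$.*

*If they fail, there is a bounded $h$, with bounded derivatives of all orders, for which no estimator is both Bahadur efficient in model I at $P$ and consistent in model II.*

For example, take $w(z)=\int e^{tz}\mu(dt)$ with $\mu$ concentrated on $[-1,1]$. Then $\ell'-(\ell-z)^2=1-w''/w\ge0$. So the conditions hold for every location mixture of normal densities whose means are at most two standard deviations apart. On the other hand, (c) implies $|\ell(z)-z|\le1$, so the tails must be of normal type. Among the densities proportional to $\exp(-|z|^p)$ with $p\ge1$, only $p=2$ qualifies.

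We need a lemma on Riccati inequalities.

**Lemma 1.** *Let $\ell$ be nondecreasing on $\mathbf R$ and take both signs. If*
$$
(\ell(z)-a-bz)^2\le\ell'(z)+\kappa\ell(z)\quad\text{a.e.}, \tag{3.1}
$$
*then $\kappa=0$ and $b>0$.*

**Proof.** Set $u(z)=\ell(z)-a-bz-\kappa/2$. There is no half-line on which $u'\ge\eta(1+u^2)$ a.e. with $\eta>0$. Otherwise $u$ would be nondecreasing there and $\arctan u$ would be unbounded. Now (3.1) reads
$$
u'\ge u^2-(\kappa^2/4+\kappa a+b+\kappa bz).
$$
Hence $\kappa b=0$, and $b\ge0$ if $\kappa=0$.

It remains to exclude $b=0$. In that case $\ell'\ge\pi(\ell)$ with $\pi(x)=(x-a)^2-\kappa x$. Let $\ell_-<0<\ell_+$ be the limits of $\ell$ at $-\infty$ and $\infty$. If one of them were infinite, or if $\pi$ were positive at one of them, we would again have $u'\ge\eta(1+u^2)$ on a half-line. So $\pi(\ell_-)\le0$ and $\pi(\ell_+)\le0$. Strict convexity gives $\pi(0)<0$, but $\pi(0)=a^2$. □

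**Proof of Theorem 3.** By Theorem 1, (a) says that $B_{\rm I}$ is concave for every $h$. By (2.6), this property is invariant under affine changes of variable.

*(b) implies (c).* Lemma 1 gives $b>0$. After the substitution $z\mapsto(a+bz)/b^{1/2}$ we may assume $a=0$ and $b=1$. Set $w(z)=g(z)e^{z^2/2}$ and $u(z)=\ell(z)-z$, so that $w'=-uw$. Since $\ell$ is nondecreasing, (1.2) gives $du\ge(u^2-1)\,dz$ as measures. Hence $w''\le w$ in the sense of distributions.

Define $\psi$ on $(0,\infty)$ by $\psi(e^{2z})=e^zw(z)$. Its derivative at $e^{2z}$ is $e^{-z}(w+w')(z)/2$, which is nonincreasing. So $\psi$ is positive and concave, and therefore
$$
\psi(t)=c_-+c_+t+\int\min(t,s)\,\mu(ds)
$$
with $c_\pm\ge0$ and a measure $\mu$ on $(0,\infty)$. This is (c), because $e^{-z}\min(e^{2z},e^{2y})=e^ye^{-|z-y|}$.

*(c) implies (a).* Let $G^c$ have density
$$
g(z+c)=e^{-z^2/2}\,w(z+c)\,e^{-cz-c^2/2}.
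$$
For centered $F\in\mathcal F$ the factor $e^{-cz}$ does not contribute to $K(F,G^c)$. The variational form of (2.1) then gives
$$
K(F,G^c)=\sup_\phi\Big\{\int\phi\,dF+\frac{c^2}2-\log W_\phi(c)\Big\},\qquad W_\phi(c)=\int e^{\phi(z)-z^2/2}\,w(z+c)\,dz,
$$
where $\phi$ ranges over the bounded measurable functions. Since $w(z+d)\le e^{|d|}w(z)$, the function $W_\phi$ is finite, positive and continuous.

The exponentials $e^{\pm z}$ satisfy
$$
w(z+d)+w(z-d)\le2\cosh(d)\,w(z)
$$
with equality. This inequality is preserved under translations, minima and mixtures. Hence it holds for $e^{-|z-y|}$, for $w$, and for $W_\phi$. Therefore
$$
W_\phi(c+d)\,W_\phi(c-d)\le\cosh^2(d)\,W_\phi(c)^2\le e^{d^2}W_\phi(c)^2,
$$
and $c^2/2-\log W_\phi(c)$ is convex. Thus $K(F,G^c)$ is jointly convex in $c$ and centered $F$.

Given $F_1,F_2\in\mathcal F$ and $0<t<1$, let $F$ be the translate of $tF_1^\circ+(1-t)F_2^\circ$ with mean $tm_{F_1}+(1-t)m_{F_2}$. Then $H(F)=tH(F_1)+(1-t)H(F_2)$. Since $K(F,G)=K(F^\circ,G^{m_F})$, we also have $K(F,G)\le tK(F_1,G)+(1-t)K(F_2,G)$. So $B_{\rm I}$ is concave.

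*(a) implies (b).* We proceed in three steps.

*Step 1: the density is positive.* Suppose that the support of the centered law $G$ has a finite endpoint, say the left endpoint $-z_0$. Choose $\delta>0$ with $G((2\delta,\infty))>0$, and let
$$
h(z)=\min\{1,(-z-z_0-\delta)^+\}.
$$
If $F\ll G$ and $m_F\le\delta$, then $H(F)=0$. By (2.3), $B_{\rm I}$ vanishes near zero.

Now mix $G(\cdot\mid(2\delta,\infty))$ with a small proportion of $G$. The mixture has finite divergence from $G$, has mean above $\delta$, and charges every neighborhood of $-z_0$. So $B_{\rm I}$ is positive somewhere and cannot be concave. Hence $V$ is finite and convex on $\mathbf R$, and it tends to infinity at both ends.

*Step 2: an inequality for finite sets.* Let $\mathcal D$ be the set of points at which $\ell$ is differentiable. Take distinct $y_1,\dots,y_k\in\mathcal D$ and write $\ell_j=\ell(y_j)$. Let $p$ be a positive probability vector with $\sum p_j\ell_j=0$. We claim that
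$$
S:=\min_{a,b}\sum p_j(\ell_j-a-by_j)^2\ \le\ S_0:=\sum p_j\ell'(y_j). \tag{3.2}
$$

Suppose that $S>S_0$. The least squares residuals $u_j$ satisfy
$$
\sum p_ju_j=\sum p_ju_jy_j=0,\qquad \sum p_ju_j\ell_j=\sum p_ju_j^2=S .
$$
For small $t$, the vector $p_j^t=p_j(1+tu_j)$ is a probability vector, and $m=\sum p_j^ty_j$ does not depend on $t$. A Taylor expansion gives
$$
\Psi(t):=\sum p_j^t\big(V(y_j)-V(y_j-t)\big)-K(p^t,p)=t^2(S-S_0)/2+o(t^2).
$$
Fix small $\tau,\eta>0$ with $\Psi(\tau)>2\eta$ and $\Psi(-\tau)>2\eta$.

Let $c_0>\max|\ell_j|$. For large $T$ let $I_j$ be the closed interval with center $y_j$ and length $\delta_j=e^{-T(c_0+\ell_j)}$. These intervals are disjoint. Set
$$
h_j=\log(p_j/\delta_j)+V(y_j)=T(c_0+\ell_j)+O(1),
$$
$$
h^R(y)=\max\Big\{-R,\ \max_j\big(h_j-R\operatorname{dist}(y,I_j)\big)\Big\}.
$$
As $R\to\infty$, the bounded Lipschitz functions $h^R$ decrease to the function $h^*$ that equals $h_j$ on $I_j$ and $-\infty$ elsewhere. We apply (a) to $h(z)=h^R(z+m)$.

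Let $F^\pm$ spread mass $p_j^{\pm\tau}$ uniformly over $I_j\mp\tau$. Its mean is $m\mp\tau$. As $T\to\infty$,
$$
H(F^\pm)\ge\sum p_j^{\pm\tau}h_j=Tc_0\pm T\tau S+O(1),
$$
$$
\alpha^\pm:=K(F^\pm,G)=\sum p_j^{\pm\tau}h_j-\Psi(\pm\tau)+o(1).
$$
So for large $T$ and all $R$ we have $\alpha^-<Tc_0<\alpha^+$ and $B_{\rm I}(\alpha^\pm)\ge\alpha^\pm+2\eta$. Concavity yields $B_{\rm I}(Tc_0)\ge Tc_0+2\eta$. Hence there are laws $F_R$ with
$$
K(F_R,G)\le Tc_0,\qquad\int h^R(y+m-m_{F_R})\,F_R(dy)\ge Tc_0+\eta .
$$

Keep $T$ fixed and let $R\to\infty$. The $F_R$ are tight by (2.2), and their means are bounded by (2.3). Along a subsequence, $F_R$ converges weakly to some $F$, and $m_{F_R}-m$ converges to some $c$. Lower semicontinuity gives $K(F,G)\le Tc_0$. Monotonicity in $R$ gives $\int h^*(y-c)F(dy)\ge Tc_0+\eta$.

Thus $F$ is concentrated on the intervals $I_j+c$, with masses $q_j$ say. Let $\bar y_j$ minimize $V(\cdot+c)$ on $I_j$. By Jensen's inequality,
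$$
Tc_0\ge K(F,G)\ge\sum q_j\big(\log(q_j/\delta_j)+V(\bar y_j+c)\big).
$$
Since $K(q,p)\ge0$, we obtain
$$
\eta\le\sum q_jh_j-Tc_0\le\sum q_j\big(V(y_j)-V(\bar y_j+c)\big). \tag{3.3}
$$

Now let $T\to\infty$. The right-hand side of (3.3) is bounded above, and the middle term is $T\sum q_j\ell_j+O(1)$. Hence $\sum q_j\ell_j\to0$. Since the right-hand side is positive, $c$ stays bounded. Passing to a convergent subsequence of $(q,c)$ and using the convexity of $V$, we arrive at
$$
\eta\le\sum q_j\big(V(y_j)-V(y_j+c)\big)\le-c\sum q_j\ell_j=0 .
$$
This contradiction proves (3.2).

*Step 3: duality.* For $y\in\mathcal D$ consider the convex function
$$
\Theta_y(a,b,\kappa)=(\ell(y)-a-by)^2-\ell'(y)-\kappa\ell(y).
$$
Fix $y_-,y_+\in\mathcal D$ with $\ell(y_-)<0<\ell(y_+)$. The function $\max(\Theta_{y_-},\Theta_{y_+})$ has compact sublevel sets. Indeed, a convex combination of the two eliminates $\kappa$ and bounds $(a,b)$, and then they bound $\kappa$ from both sides.

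Let $\mathcal D_0\subset\mathcal D$ be finite and contain $y_\pm$. Then $\max_{y\in\mathcal D_0}\Theta_y$ attains its minimum. At a minimizer, zero is a convex combination, with positive weights $p_j$, of gradients of functions $\Theta_{y_j}$ that attain the maximum. The $\kappa$-component of this relation is $\sum p_j\ell(y_j)=0$. The other two components are the normal equations for (3.2). Hence the minimum equals $S-S_0\le0$.

By compactness, one point $(a,b,\kappa)$ satisfies $\Theta_y\le0$ for all $y\in\mathcal D$. This is (3.1), and Lemma 1 gives $\kappa=0$. So (b) holds.

For the last assertion, note that a uniform change of $h$ by at most $\delta$ changes each bound by at most $\delta$. A strict inequality between the bounds therefore survives convolution of $h$ with a narrow smooth kernel. Now apply the Corollary. □

## 4. Construction of an estimator for the type II model

Divide $[0,1]$ into intervals $A_1,\dots,A_N$ of equal length.

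**Assumption B.** The number of bins satisfies $N\to\infty$ and $N/n\to0$.

Let $n_k$ be the number of covariates in $A_k$, and set $\lambda_k=n_k/n$. Empty bins are omitted from sums. Let $\hat F_k$ be the empirical law of the responses in bin $k$, and let $\hat\varepsilon_i$ be $Y_i$ minus the mean response in its bin. The pooled estimator is
$$
\hat H=\frac1n\sum_{i=1}^nh(\hat\varepsilon_i)=\sum_k\lambda_k\int h\,d\hat F_k^\circ .
$$
Write $\omega_n$ for the largest oscillation of $r$ on a bin. It tends to zero.

Let $Z$ stand for either $\varepsilon$ or $Y$. Fix $\delta>0$ and let $J_j=[j\delta,(j+1)\delta)$ for integer $j$. Let $p_{kj}$ be the probability that $(X,Z)\in A_k\times J_j$, let $\hat p_{kj}$ be the corresponding relative frequency, and set $D_n=K(\hat p,p)$.

**Lemma 2.** *Let $P$ belong to model II, and let Assumption B hold. Then $\limsup_n n^{-1}\log P(D_n\ge\alpha)\le-\alpha$ for all $\alpha>0$.*

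**Proof.** Fix $\theta,s\in(0,1)$ and $R>0$. Set
$$
\gamma_j=\big(1+(|j|-R)^+\big)^{-2},\qquad c_R=\log\sum_{k,j}p_{kj}\gamma_j^{-1/\theta}.
$$
The number $c_R$ does not depend on $N$. It tends to zero as $R\to\infty$, because $Z$ has all moments.

Every possible value $q$ of $\hat p$ satisfies $P(\hat p=q)\le e^{-nK(q,p)}$. By (2.1),
$$
e^{-n\theta K(q,p)}\le e^{n\theta c_R}\prod_{k,j}\gamma_j^{\,nq_{kj}}=e^{n\theta c_R}s^{-n}\prod_{k,j}(s\gamma_j)^{nq_{kj}} .
$$
Summing over all arrays of nonnegative integers $nq_{kj}$ with finitely many nonzero entries, we get
$$
P(D_n\ge\alpha)\le e^{-n(1-\theta)\alpha}\,e^{n\theta c_R}\,s^{-n}\prod_j(1-s\gamma_j)^{-N}.
$$
The product is $e^{O(N)}=e^{o(n)}$. Take logarithms, divide by $n$, and let $n\to\infty$. Then let $R\to\infty$, $s\to1$ and $\theta\to0$. □

Suppose that $P$ is of type I, and take $Z=\varepsilon$. The laws
$$
F_k=\sum_j\frac{\hat p_{kj}}{\lambda_k}\,G(\cdot\mid J_j)
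$$
have bounded support. Since $p_{kj}=M(A_k)G(J_j)$, the chain rule gives
$$
\sum_k\lambda_kK(F_k,G)\le D_n. \tag{4.1}
$$
The quantile function of $F_k$ is uniformly within $\delta$ of that of the errors in bin $k$. The responses in that bin differ from the errors by a constant, up to $\omega_n$. Hence
$$
\big\|(\hat F_k^\circ)^{-1}-(F_k^\circ)^{-1}\big\|_\infty\le2(\delta+\omega_n). \tag{4.2}
$$

**Theorem 4.** *Let Assumption B hold. Then $\hat H$ is consistent in model II. It is Bahadur efficient in model II at every $P$ of type I, and at every $P$ of type II with $E[e^{t|Y|}]<\infty$ for all $t$.*

**Proof.** Let $\bar\varepsilon_k$ be the mean error in bin $k$. We have
$$
\frac1n\sum_i|\hat\varepsilon_i-\varepsilon_i|\le\omega_n+\sum_k\lambda_k|\bar\varepsilon_k| .
$$
The expectation of the last sum is at most
$$
n^{-1/2}\sum_kE[\varepsilon^21(X\in A_k)]^{1/2}\le(NE[\varepsilon^2]/n)^{1/2}.
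$$
This gives consistency. For efficiency it suffices to prove (2.5), since $h$ may be replaced by $-h$.

Let $P$ be of type I. By (4.2), Theorem 1 and (4.1),
$$
\hat H\le\sum_k\lambda_kH(F_k)+2L(\delta+\omega_n)\le B_{\rm II}(D_n)+2L(\delta+\omega_n).
$$
Since $\delta$ is arbitrary, Lemma 2 gives (2.5).

Now let $Y$ have all exponential moments, and take $Z=Y$. Let $Q$ be the law with $P$-density $\rho=\hat p_{kj}/p_{kj}$ on $A_k\times J_j$, so that $K(Q,P)=D_n$. We fix a sample with $D_n<\alpha$.

The regression function of $Q$ need not be continuous, but we still have $\chi(Q)\le B_{\rm II}(\alpha)$. Indeed, by the theorems of Lusin and Tietze, it agrees with a continuous function on compact sets of $Q$-probability arbitrarily close to one. Conditioning $X$ on such sets gives laws in model II whose functionals and divergences converge to those of $Q$.

Let $Y^\delta=\delta\lfloor Y/\delta\rfloor$. Let $a(x)$ be the sample mean of the $Y_i^\delta$ in the bin containing $x$, with $a=0$ on empty bins, and set $\xi=Y^\delta-a(X)$. The law of $\xi$ under $Q$ is the empirical law of the $Y_i^\delta-a(X_i)$. These are within $\delta$ of the residuals. Also $Y-E_Q(Y\mid X)$ is within $\delta$ of $\xi-E_Q(\xi\mid X)$. Therefore
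$$
\hat H\le B_{\rm II}(\alpha)+2L\delta+L\Delta,\qquad \Delta=E_Q\big|E_Q(\xi\mid X)\big|=E_P\big|E_P(\rho\xi\mid X)\big|. \tag{4.3}
$$
It remains to show that $\Delta\to0$ uniformly over the samples with $D_n<\alpha$.

Let $\pi_j(x)=P(Y\in J_j\mid X=x)$, and let $\bar\pi_j(x)$ be its $M$-average over the bin containing $x$. Continuous functions are dense in $L_1(M)$, so $\int|\pi_j-\bar\pi_j|\,dM\to0$ for each $j$. This integral is at most $2P(Y\in J_j)$, so
$$
e_N=\sum_j\int|\pi_j-\bar\pi_j|\,dM\to0 .
$$
The value $\psi_j(x)$ of $\rho\xi$ on $\{x\}\times J_j$ is constant on bins, and $\sum_j\psi_j\bar\pi_j=0$ by the definition of $a$. Hence, for every $R$,
$$
\Delta=\int\Big|\sum_j\psi_j(\pi_j-\bar\pi_j)\Big|\,dM\le Re_N+2E_P\big[|\rho\xi|\,1(|\rho\xi|>R)\big].
$$

So it suffices to show that the variables $\rho\xi$ are uniformly $P$-integrable. The function $a(X)$ is a conditional expectation of $Y^\delta$ under $Q$. By Jensen's inequality, for every event $E$ and every $S>0$,
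$$
E_P[|\rho\xi|1_E]\le2S\,Q(E)+2E_Q(|Y^\delta|-S)^+ .
$$
By (2.1), the last expectation is at most
$$
t^{-1}\Big(\alpha+\log E_P\exp\{t(|Y^\delta|-S)^+\}\Big),
$$
which we make small by choosing first $t$ and then $S$ large. By (2.2), $Q(E)$ is uniformly small when $P(E)$ is small. This proves uniform integrability. Now (4.3) and Lemma 2 give (2.5). □

In particular, $\hat H$ is Bahadur efficient in both models at the error densities described in Theorem 3.

## 5. Construction of an estimator for the type I model

We keep the bins of Section 4. Let $\tilde G$ be the law with quantile function
$$
\tilde G^{-1}=\sum_k\lambda_k(\hat F_k^\circ)^{-1},\qquad\text{and set}\quad\tilde H=\int h\,d\tilde G .
$$
If the bins contain equally many observations, this amounts to sorting the residuals within each bin and averaging those of equal rank.

**Theorem 5.** *Let Assumption B hold. Then $\tilde H$ is consistent in model I. It is Bahadur efficient in model I at every $P$ with a log-concave error density.*

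**Proof.** Let $G_k$ be the empirical law of the errors in bin $k$. With $L_1$-norms on $(0,1)$,
$$
|\tilde H-\chi(P)|\le2L\sum_k\lambda_k\|G_k^{-1}-G^{-1}\|_1+2L\omega_n .
$$
Given the covariates, the expectation of $\|G_k^{-1}-G^{-1}\|_1$ is a bounded function of $n_k$ that tends to zero as $n_k\to\infty$. The bins with $n_k\le m$ have total weight at most $Nm/n$. This gives consistency.

Now let $g=e^{-V}$ be log-concave. Let $q_k$ be the quantile function of the law $F_k$ in (4.1), and let $F$ have quantile function $q=\sum\lambda_kq_k$. The $F_k$ have bounded supports and bounded densities. The difference quotients of the $q_k$, and hence those of $q$, are therefore bounded away from zero. So $F$ also has bounded support and a bounded density $f$.

Differentiating $F(q(u))=u$ gives $f(q(u))q'(u)=1$ a.e. Thus
$$
K(F,G)=\int_0^1\big(V(q(u))-\log q'(u)\big)\,du,
$$
and likewise for each $F_k$. Since $V$ and $-\log$ are convex,
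$$
K(F,G)\le\sum_k\lambda_kK(F_k,G)\le D_n .
$$
This is McCann's displacement convexity.

The quantile function of $F^\circ$ is $\sum\lambda_k(F_k^\circ)^{-1}$. By (4.2) and (2.6),
$$
\tilde H\le H(F)+2L(\delta+\omega_n)\le B_{\rm I}(D_n)+2L(\delta+\omega_n).
$$
Lemma 2 gives (2.5), and the same argument applies to $-h$. □

Nothing is lost on the scale $n^{-1/2}$.

**Assumption C.** The function $h$ has a Lipschitz derivative, and $r$ is Hölder with exponent $\beta\in(1/2,1]$. The number of bins satisfies $n^{1/2}N^{-2\beta}\to0$ and $n^{-1/2}N\log n\to0$.

**Theorem 6.** *Let $P$ belong to model I and have a log-concave error density, and let Assumption C hold. Then*
$$
\tilde H=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)-E[h'(\varepsilon)]\,\varepsilon_i\big)+o_p(n^{-1/2}).
$$

**Proof.** Let $d_i$ be $r(X_i)$ minus the mean of the $r(X_j)$ in its bin. Then $\sum d_i=0$ and $|d_i|\le\omega_n=O(N^{-\beta})$. Let $\bar\varepsilon$ be the mean of all errors, and set $Z_i=\varepsilon_i+d_i-\bar\varepsilon$.

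Within each bin the $Z_i$ are translates of the responses, and their overall mean is zero. So, if $q_k$ now denotes their quantile function in bin $k$, we have $\sum\lambda_kq_k=\tilde G^{-1}$. Expand $h(q_k)$ around $\tilde G^{-1}$. The linear terms cancel. Since a weighted mean minimizes the weighted sum of squared distances,
$$
\Big|\frac1n\sum_ih(Z_i)-\tilde H\Big|\le C\sum_k\lambda_k\|q_k-\tilde G^{-1}\|_2^2\le C\sum_k\lambda_k\|q_k-G^{-1}+\bar\varepsilon\|_2^2 .
$$
The right-hand side is at most $2C\sum\lambda_k\|G_k^{-1}-G^{-1}\|_2^2+2C\omega_n^2$.

Bobkov and Ledoux (2019, Section 6) show that the empirical quantile function of $m$ independent observations from a log-concave law has mean integrated squared error $O(m^{-1}\log(m+1))$. Our bound is therefore $O_p(n^{-1}N\log n+N^{-2\beta})=o_p(n^{-1/2})$.

Finally,
$$
\frac1n\sum_ih(Z_i)=\frac1n\sum_i\big(h(\varepsilon_i)+h'(\varepsilon_i)(d_i-\bar\varepsilon)\big)+O(\omega_n^2+\bar\varepsilon^2).
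$$
Given the covariates, $n^{-1}\sum h'(\varepsilon_i)d_i$ has mean zero and variance $O(\omega_n^2/n)$. The result follows from the law of large numbers for $h'(\varepsilon_i)$. □

**Remark.** Let $P$ be of type I with continuous $G$. Then (2.4), Theorem 1 and the efficiency statements of Theorems 4 and 5 also hold for $h=1_{(-\infty,t]}$. In (2.4), consistency is needed only at laws with a continuous error distribution.

Indeed, the proofs of (2.4) and Theorem 1 use only that $h$ is bounded. For the rest, enclose $h$ between Lipschitz functions that differ from it only on $[t-\delta,t+\delta]$. Whatever the function $r_Q$, the event $|Y-r_Q(X)-t|\le\delta$ has $P$-probability at most $\sup_zG([z-\delta,z+\delta])$. By (2.2), its $Q$-probability tends to zero with $\delta$, uniformly over $K(Q,P)\le\alpha$. So the bounds for the enclosing functions converge to those for $h$.

**Example.** Let $g(z)=e^{-|z|}/2$ and $h=1_{(-\infty,-t]}$. For $0<a<1$ we claim that
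$$
\limsup_{t\to\infty}B_{\rm I}(at)\le\frac a{1+a},\qquad\liminf_{t\to\infty}B_{\rm II}(at)\ge a .
$$

If $K(F,G)\le at$, then (2.1) gives $\mu:=\int|z|\,F(dz)\le at+o(t)$. Since $|m_F|\le\mu<t$, Markov's inequality for the negative part gives
$$
H(F)\le\frac{\mu-m_F}{2(t-m_F)}\le\frac\mu{t+\mu}.
$$
This proves the first claim. For the second, take $F=(1-\eta)G+\eta G(\cdot-(1+\eta)t/\eta)$. Its mean is $(1+\eta)t$, its divergence from $G$ is at most $(1+\eta)t$, and $H(F)\ge(1-\eta)G(\eta t)$. Now use the concavity of $B_{\rm II}$, and let $t\to\infty$ and then $\eta\to0$.

Thus, for any $\eta>0$ and large $t$, the estimator $\tilde H$ exceeds $1/2$ with probability at most $e^{-(1-\eta)tn+o(n)}$. Every estimator that is consistent in model II does so with probability at least $e^{-(1/2+\eta)tn+o(n)}$. Here knowledge of independence is asymptotically worth at least a doubling of the sample size.

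Theorem 5 does not extend to all error densities, for this or any other estimator.

**Proposition.** *Let $h(z)=z^3$ on $[-2,2]$. There are two laws in model I, with infinitely differentiable regression functions and error densities, such that no estimator is Bahadur efficient in model I at both.*

**Proof.** Let $\Gamma_q$ be the law of the sum of a Bernoulli variable with mean $q$ and an independent variable with a smooth density on $[-\delta,\delta]$. Let $A$ and $A'$ be intervals at the two ends of $[0,1]$, of lengths $0.1(1-\delta)$ and $0.9(1-\delta)$. Let $s$ be smooth, with $s=0$ on $A$ and $s=1$ on $A'$.

Under $P_1$ and $P_2$ the covariate is uniform on $[0,1]$. Under $P_1$ let $Y\sim\Gamma_{0.1}$, and under $P_2$ let $Y+s(X)\sim\Gamma_{0.9}$, in both cases independently of $X$. Under $Q$ let $X$ be uniform on $A\cup A'$, with $Y\sim\Gamma_{0.1}$ on $A$ and $Y\sim\Gamma_0$ on $A'$. For small $\delta$,
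$$
K(Q,P_1)=0.9\log(10/9)-\log(1-\delta)<\alpha_1:=0.1,
$$
$$
K(Q,P_2)=K(Q,P_1)+0.08\log9<\alpha_2:=0.3 .
$$

Let $F\ll\Gamma_{1/2}$ put mass $q$ near $1$. Then $H(F)=q(1-q)(1-2q)+O(\delta)$. Moreover, $K(F,\Gamma_p)$ is at least the Bernoulli divergence $k(q,p)$. We have
$$
k(0,0.1)=\log(10/9)>\alpha_1,\qquad k(0.5,0.1)=k(0.5,0.9)=\log(5/3)>\alpha_2 .
$$
So $K(F,\Gamma_{0.1})\le\alpha_1$ confines $q$ to a compact subinterval of $(0,1/2)$, while $K(F,\Gamma_{0.9})\le\alpha_2$ forces $q>1/2$. For small $\delta$ there is therefore a number $u$ strictly below the infimum of $H$ on the first set and strictly above its supremum on the second.

By (2.6), an estimator efficient at both laws satisfies
$$
P_1(\hat\chi\le u)\le e^{-n\alpha_1+o(n)},\qquad P_2(\hat\chi>u)\le e^{-n\alpha_2+o(n)}.
$$
Choose $\alpha_i'$ strictly between $K(Q,P_i)$ and $\alpha_i$. By the law of large numbers for the log-likelihood ratio, $Q^n(E)\le e^{n\alpha_i'}P_i^n(E)+o(1)$ uniformly in $E$. So both events have $Q^n$-probability tending to zero. This is impossible, since they are complementary. □
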